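\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,framed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\def\E{\mathcal{E}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}

\begin{document}
\sloppy

\centerline{\Large\bf One-Shot Quantum State Redistribution without}
\smallskip
\centerline{\Large\bf Error Overhead, Using Two Qutrits of Feedback}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

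\begin{abstract}
In quantum state redistribution, Alice holds the systems $AC$ of a pure state on $ABCR$, Bob holds $B$, and $C$ has to be moved to Bob. The smooth entropy bound of [Berta, Christandl and Touchette (2016)] for this task, like its later refinements, contains an additive term that diverges as the error goes to zero. We show that this overhead disappears if Bob may send two qutrits back to Alice. With ebits as the only entanglement, we bound the communication cost by partially smoothed conditional entropies plus ten qubits, down to and including zero error. With arbitrary entanglement, we determine the optimal cost to within ten qubits, for every state and every error in $(0,1)$ and with the same error in both bounds, among all protocols with feedback in which Alice is finished with $A$ before Bob acts on $B$. For state merging and state splitting this restriction is void, and we obtain the reliability function with feedback at every positive rate other than half the max-information. Feedback cannot be dispensed with: there are states that we redistribute exactly at rate $1/2$ and whose one-way zero-error rate is arbitrarily large.
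\end{abstract}


\section{Introduction}

Let $\rho^{ABCR}$ be a pure state of which Alice holds $A$ and $C$ and Bob holds $B$, while the reference $R$ is accessible to neither. Quantum state redistribution asks them to move $C$ to Bob's side without changing the global state. To this end Alice sends $q$ qubits, and the parties consume a net number $e$ of ebits. The special cases of trivial $A$ and of trivial $B$ are called state merging and state splitting. For many independent and identically distributed (iid) copies and vanishing error, Luo, Devetak and Yard~\cite{LD09,DY08,YD09} found the achievable rates to be
\begin{align}
q\geq\tfrac12 I(C;R|B)_\rho\,,\qquad q+e\geq H(C|B)_\rho\,.
\end{align}

For a single copy, Berta, Christandl and Touchette~\cite{BCT16} gave a protocol with error $8\epsilon_1+2\epsilon_2+4\sqrt{3\epsilon_3}+\sqrt{3\epsilon_4}$ and
\begin{align}\label{eq:bct}
q\leq\tfrac12\Big[H_{\max}^{\epsilon_1}(C|B)_\rho-H_{\min}^{\epsilon_2}(C|BR)_\rho\Big]+\log\frac1{\epsilon_3}+\log\frac1{\epsilon_4}+2\,;
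\end{align}
see also Datta, Hsieh and Oppenheim~\cite{DHO16}. The entropic term has since been improved with the help of general entangled states, by convex splitting~\cite{ADJ17}, by position-based decoding~\cite{AJW18}, and by comparison with quantum Markov chains~\cite{ABJNT23}. For merging, partial smoothing~\cite{ABJT20} gives upper and lower bounds that differ by a shift $\delta$ in the error and $O(\log(1/\delta))$ qubits. All of these protocols have a coding error on top of the smoothing error, and making it smaller than $\delta$ costs of order $\log(1/\delta)$ qubits. The bounds therefore say nothing about exact redistribution. For the same reason, the upper and lower bounds on the error exponent of merging in~\cite{LY24,BCY26} meet only up to a critical rate.

It was suggested in~\cite{BCT16} that interaction might lead to tight bounds. We show that two qutrits of back communication remove the coding error completely. For all $\epsilon_1,\epsilon_2\geq0$ with $\epsilon_1+\epsilon_2<1$, there is an ebit-based protocol with error $\epsilon_1+\epsilon_2$ and
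\begin{align}\label{eq:intro}
q\leq\tfrac12\Big[\dot H_{\max}^{\epsilon_1}(C|B)_\rho-\dot H_{\min}^{\epsilon_2}(C|BR)_\rho\Big]_++10
\end{align}
(Theorem~\ref{th:main}). Here $[x]_+=\max\{x,0\}$, and the dots indicate partial smoothing in the sense of~\cite{ABJT20}. Converting to the usual smooth entropies gives back~\eqref{eq:bct}, up to the additive constant and with error $\sqrt2(\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4)$. But~\eqref{eq:intro} stays bounded as the error vanishes, and at $\epsilon_1=\epsilon_2=0$ it gives an \emph{exact} protocol with
\begin{align}\label{eq:zero}
q\leq\tfrac12\big[H_0(C|A)_\rho+H_0(C|B)_\rho\big]_++10\,,
\end{align}
where $H_0$ is the conditional entropy of order zero. One-way protocols satisfy no such bound, whatever entanglement they use (Proposition~\ref{prop:oneway}).

The method is optimal in the following sense. Call a protocol \emph{sequential} if Alice has produced her output $A$ before Bob first acts on $B$. The amount of feedback and the number of rounds are not restricted. We define a conditional max-information $J^\epsilon$ and prove that, for every state and every $\epsilon\in(0,1)$, the least cost $q^\epsilon$ of an entanglement-assisted sequential protocol satisfies
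\begin{align}\label{eq:introtight}
\tfrac12\big[J^\epsilon(C;R|B)_\rho\big]_+\leq q^\epsilon(\rho)\leq\tfrac12\big[J^\epsilon(C;R|B)_\rho\big]_++10
\end{align}
(Theorem~\ref{th:tight}). Two qutrits of feedback suffice for the upper bound. Every protocol for merging or splitting is sequential. For these tasks it follows that, with feedback, the upper bound of Li and Yao~\cite{LY24} on the error exponent is attained above the critical rate as well, leaving aside the one rate $\frac12I_{\max}(R;C)$ (Theorem~\ref{th:rel}). When $A$ and $B$ are both nontrivial, we do not claim optimality among non-sequential protocols.

That back communication can help in exact source coding goes back to Orlitsky~\cite{Orl90}. Bri\"et {\it et al.}~\cite{BBLPS15} used one qubit of feedback for a particular exact coding problem with classical inputs. Yamasaki and Murao studied the entanglement cost of exact merging~\cite{YM19a}, and found a state for which two-way classical communication saves one ebit~\cite{YM19b}. George, Berta and Tomamichel~\cite{GBT26} treat the opposite regime of errors close to one, with non-signalling assistance and free back communication.

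Several of our tools are borrowed. The use of one random code for both parties is the idea behind~\cite{Opp08,YBW08,BCT16}. The normalization in the definition of $J^\epsilon$ is that of the Haagerup norm, whose link with one-way communication appears in~\cite{CJPP15,GBT26}. The weights in that definition come from the operator space Grothendieck inequality~\cite{PS02}, and Regev and Vidick~\cite{RV14} realized such weights by embezzling states~\cite{vDH03}. The random matrix estimates are due to Haagerup and Thorbj{\o}rnsen~\cite{HT99}. Ozawa~\cite{Oza13} applied them to write traceless operators as short sums of commutators, which is close in spirit to our identity~\eqref{eq:split}. The new ingredient is an exchange of one qutrit in each direction that implements a random code exactly.

Section~\ref{sec:prel} fixes notation and recalls the random matrix estimates. Section~\ref{sec:approach} presents the exchange and the protocol built from it. We derive the achievability bounds in Section~\ref{sec:ach} and the converse bounds in Section~\ref{sec:conv}, and close with open questions in Section~\ref{sec:concl}. Auxiliary lemmas are proved in the appendix.


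\section{Preliminaries}\label{sec:prel}

Hilbert spaces are finite-dimensional, $|A|$ is the dimension of $A$, and logarithms are binary. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\rho^0$ for the support projector of $\rho\geq0$. Inverses are taken on the support. For Hermitian $S$, let $\osc(S)$ be the largest minus the smallest eigenvalue. This is a seminorm, and $\osc(S)\leq2\|S\|$. The state of $n$ ebits is $\ket{\Phi_n}$. The fidelity is $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1$. For normalized $\rho$ and sub-normalized $\omega$ the purified distance is $P(\rho,\omega)=\sqrt{1-F(\rho,\omega)^2}$, and $\mathcal B^\epsilon(\rho)$ is the set of all such $\omega$ with $P(\rho,\omega)\leq\epsilon$.

\subsection{Entropy Measures}

Let $D_{\max}(\rho\|\sigma)=\inf\{\lambda:\rho\leq2^\lambda\sigma\}$. With $\sigma$ ranging over states,
\begin{align*}
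H_{\min}(C|E)_\rho=-\inf_\sigma D_{\max}(\rho^{CE}\|I^C\otimes\sigma^E)\,,\qquad I_{\max}(E;C)_\rho=\inf_\sigma D_{\max}(\rho^{CE}\|\sigma^C\otimes\rho^E)\,.
\end{align*}
For pure $\rho^{CEF}$ one sets $H_{\max}(C|F)=-H_{\min}(C|E)$. Optimizing over $\mathcal B^\epsilon$ gives the smooth entropies $H_{\min}^\epsilon$ and $H_{\max}^\epsilon$, which obey the same duality~\cite{TCR10}.

Partial smoothing~\cite{ABJT20} does not let the marginal on $E$ increase. For $\epsilon\in[0,1)$ and a positive definite operator $\sigma^C$, put
\begin{align}
\dot D^\epsilon_\sigma(C|E)_\rho:=\min\Big\{D_{\max}(\tilde\rho^{CE}\|\sigma^C\otimes\rho^E):\ \tilde\rho\in\mathcal B^\epsilon(\rho^{CE}),\ \tilde\rho^E\leq\rho^E\Big\}\,.
\end{align}
For pure $\rho^{CEF}$ we then define
\begin{align}
\dot H^\epsilon_{\max}(C|F)_\rho=-\dot H^\epsilon_{\min}(C|E)_\rho:=\dot D^\epsilon_I(C|E)_\rho\,,\qquad
\dot I^\epsilon_{\max}(E;C)_\rho:=\inf_{\sigma>0,\,\Tr\sigma=1}\dot D^\epsilon_\sigma(C|E)_\rho\,.
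\end{align}
By Lemma~\ref{lem:mirror}, $\dot H^0_{\max}(C|F)$ equals $H_0(C|F):=\log\|\Tr_C(\rho^{CF})^0\|$, which is additive on tensor products. Finally, for $s>0$ the sandwiched R\'enyi divergence is
\begin{align}
D_{1+s}(\rho\|\sigma)=\frac1s\log\Tr\Big(\sigma^{-\frac{s}{2(1+s)}}\rho\,\sigma^{-\frac{s}{2(1+s)}}\Big)^{1+s}\,.
\end{align}
We write $H_{1+s}(C|E)=-D_{1+s}(\rho^{CE}\|I^C\otimes\rho^E)$ and $I_{1+s}(E;C)=\inf_\sigma D_{1+s}(\rho^{CE}\|\sigma^C\otimes\rho^E)$, the infimum being over states.

\subsection{Gaussian Matrices with Operator Coefficients}

A Gaussian matrix of variance $v$ has independent centered complex Gaussian entries with $\mathbb E|G_{jk}|^2=v$. If it has $h$ rows, $l$ columns and variance $1/h$, a direct computation gives
\begin{align}\label{eq:hs}
\mathbb E\|G^\dagger G-I\|_2^2=l^2/h\,.
\end{align}

\begin{theorem}[Haagerup and Thorbj{\o}rnsen {\cite[Theorems 3.3 and 7.1]{HT99}}]\label{th:ht}
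Let $\kappa\geq1$, and let finitely many $a_j:H\to H''$ satisfy $\sum_ja_j^\dagger a_j=\kappa I$ and $\sum_ja_ja_j^\dagger=I$. Let $V=\sum_ja_j\otimes G_j$ with independent $l\times l$ Gaussian matrices $G_j$ of variance $1/l$. Then, for $0\leq t\leq l/(2\kappa)$,
\begin{align}
\mathbb E\exp(\pm tV^\dagger V)\leq\exp\Big(\pm(\sqrt\kappa\pm1)^2t+(\kappa+1)^2t^2/l\Big)I\,.
\end{align}
\end{theorem}

\begin{corollary}\label{cor:ht}
Suppose instead that $\kappa$ is a positive integer, $\sum_ja_j^\dagger a_j=\kappa I$ and $\sum_ja_ja_j^\dagger\leq I$. For $\eta\in(0,1]$, the spectrum of $V^\dagger V/\kappa$ lies in $[(1-\kappa^{-1/2})^2-\eta,\,(1+\kappa^{-1/2})^2+\eta]$, except with probability at most $2l\lceil|H''|/\kappa\rceil\exp(-l\eta^2/16)$.
\end{corollary}

\begin{proof}
Enlarge $H''$ to dimension $\kappa D$, where $D=\lceil|H''|/\kappa\rceil$. Then $\Delta=I-\sum_ja_ja_j^\dagger\geq0$ has trace $\kappa(D-|H|)$. If $\Delta\neq0$, add to $H$ a direct summand $H_1$ of dimension $D-|H|$, and add the coefficients $|H_1|^{-1/2}\Delta^{1/2}\kb uv$, with $u,v$ running through orthonormal bases of $H''$ and $H_1$. The enlarged family satisfies the hypotheses of Theorem~\ref{th:ht}, and the original $V^\dagger V$ is a compression of the enlarged one. Apply Markov's inequality to $\Tr\exp(\pm tV^\dagger V)$ with $t=l\eta/(8\kappa)$. Each end of the interval is then violated with probability at most $Dl\exp(-t\kappa\eta+4\kappa^2t^2/l)=Dl\exp(-l\eta^2/16)$.
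\end{proof}


\section{Feedback Approach to State Redistribution}\label{sec:approach}

Let Alice and Bob share $\ket{\Phi_n}^{TT'}$, with $T=T_1\cdots T_n$. A decoupling protocol can be described as follows. A random isometry spreads the information to be transferred over three registers $TQT'$. Alice prepares the encoded state by acting on $T$ and $Q$ alone and sends $Q$, and Bob undoes the encoding by acting on $Q$ and $T'$ alone. The operator that Alice would have to apply is only approximately an isometry, and the same holds for Bob. These two defects are the source of $\epsilon_3$ and $\epsilon_4$ in~\eqref{eq:bct}.

Applying a non-isometric operator changes the state of Bob and the reference, so Alice cannot do it by herself. We let her bring about this change by asking Bob, in superposition, either to do nothing or to trade his first ebit half for a new one. The effect of the trade is described by the unital completely positive map
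\begin{align}
\E\big(O^H\otimes O_1\otimes\cdots\otimes O_n\big):=\tfrac12\Tr[O_1]\;O^H\otimes O_2\otimes\cdots\otimes O_n\otimes I
\end{align}
on the operators on $H\otimes T$. We call an operator $U$ with domain $H\otimes T$ \emph{correctable} if
\begin{align}\label{eq:corr}
\E^n(U^\dagger U)=I\qquad\text{and}\qquad\sum_{k=0}^{n-1}\osc\big(\E^k(U^\dagger U)\big)\leq1\,.
\end{align}

\begin{lemma}[Qutrit Exchange]\label{lem:exchange}
Let $U$ be correctable. By local isometries, one qutrit sent to Bob and one qutrit sent back, Alice and Bob can implement
\begin{align}
\ket v^H\ket{\Phi_n}^{TT'}\longmapsto\big(U\otimes I^{T'}\big)\ket v\ket{\Phi_n}\otimes\ket0
\end{align}
exactly for all $\ket v$. At the end Bob holds $T'$ and Alice holds everything else.
\end{lemma}

\begin{proof}
Let $S=U^\dagger U$ and $g=\sum_{k=0}^{n-1}\E^k(S)-\lambda I$, where $\lambda$ is the smallest eigenvalue of the sum. By~\eqref{eq:corr} we have $0\leq g\leq I$. The sum telescopes to $g-\E(g)=S-I$, that is,
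\begin{align}\label{eq:split}
S=g+\E(I-g)\,.
\end{align}
Let $M$ be a qutrit with basis $\ket\bot,\ket0,\ket1$, and let $T_{n+1}$ be a qubit. Alice applies to $HT$ the isometry
\begin{align}
\sqrt g\otimes\ket0^{T_{n+1}}\ket\bot^M+\sqrt{I-g}\otimes\ket{\Phi_1}^{T_{n+1}M}
\end{align}
and sends $M$. Bob applies the unitary on $MT'$ that acts trivially if $M$ is in the state $\ket\bot$, and otherwise as $\ket b\ket{t_1\cdots t_n}\mapsto\ket{t_1}\ket{t_2\cdots t_nb}$. He returns $M$. Sorting the resulting vector by Bob's new string $y=t_2\cdots t_nb$, we find that it equals $(L\otimes I^{T'})\ket v\ket{\Phi_n}$, where
\begin{align}
L\ket v\ket y=\sqrt g\,\ket v\ket y\otimes\ket0\ket\bot+\frac1{\sqrt2}\sum_{t\in\{0,1\}}\sqrt{I-g}\,\ket v\ket{t\,y_1\cdots y_{n-1}}\otimes\ket{y_n}\ket t\,.
\end{align}
The three terms are distinguished by $M$. Hence $L^\dagger L=g+\E(I-g)$, which is $U^\dagger U$ by~\eqref{eq:split}. So there is an isometry $W$ on Alice's registers with $WL=U\otimes\ket0$, and she applies it.
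\end{proof}

Random codes are correctable as soon as $Q$ is a constant factor larger than necessary. The reason is that each application of $\E$ halves the fluctuations of $U^\dagger U$, so that the sum in~\eqref{eq:corr} is geometric.

\begin{lemma}[Correctability of Random Codes]\label{lem:code}
Let $d\geq1$ be such that $|Q|=65d$ is an integer. Let $X_1,\dots,X_r:H\to H'$ satisfy $\sum_iX_i^\dagger X_i=I$ and $\sum_iX_iX_i^\dagger\leq dI$. Let $\Theta:\mathbb C^r\to TQT'$ be a Haar random isometry, and define $\Theta_i:T\to TQ$ by $(\Theta_i\otimes I^{T'})\ket{\Phi_n}=\Theta\ket i$. There is a universal constant $c$ such that, for even $n\geq c\log\big(2r\log(2d|H'|)\big)$, the operator $U=\sum_iX_i\otimes\Theta_i$ is correctable with probability greater than $1/2$.
\end{lemma}

\begin{proof}
We have $2^{-n}\Tr\Theta_i^\dagger\Theta_j=\delta_{ij}$, so $\E^n(U^\dagger U)=I$ always holds. For the second condition, write $\Theta=\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$ with $\Gamma$ Gaussian of variance $1/(|Q|4^n)$. Define $\Gamma_i$ from $\Gamma$ as $\Theta_i$ is defined from $\Theta$, and let $V=\sum_iX_i\otimes\Gamma_i$. Then $\E^k(V^\dagger V)=V_k^\dagger V_k\otimes I$, where
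\begin{align}
V_k=\sum_iX_i\otimes\Gamma_{i,k}\,,\qquad\Gamma_{i,k}=2^{-k/2}\sum_{t\in\{0,1\}^k}\ket t\otimes\Gamma_i\big(\ket t\otimes I\big)\,.
\end{align}
For fixed $k$, the $\Gamma_{i,k}$ are independent Gaussian matrices with $l=2^{n-k}$ columns, $h=|Q|4^kl$ rows and variance $1/h$.

First let $k<n/2$ and $\kappa=65\cdot4^k$. Cutting each $\Gamma_{i,k}$ into $\kappa d$ square blocks, labelled by $u$, brings $\sqrt\kappa\,V_k$ into the form of Corollary~\ref{cor:ht}, with coefficients $a_{iu}=d^{-1/2}X_i\otimes\ket u$. Indeed $\sum a_{iu}^\dagger a_{iu}=\kappa I$ and $\sum a_{iu}a_{iu}^\dagger\leq I$. Take $\eta=n^{-2}$. Except with probability at most
\begin{align}\label{eq:fail}
n2^n\lceil d|H'|\rceil\exp\big(-2^{n/2}/(16n^4)\big)\,,
\end{align}
we get $\|V\|\leq2$ and
\begin{align}
\sum_{k<n/2}\osc(V_k^\dagger V_k)\leq\sum_{k<n/2}\Big(\frac{4\cdot2^{-k}}{\sqrt{65}}+\frac2{n^2}\Big)\leq\frac8{\sqrt{65}}+\frac1n\,.
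\end{align}

Next let $k\geq n/2$. The operator $V_k$ is the isometry $\sum_iX_i\otimes\ket i$ followed by the $h\times rl$ Gaussian matrix $[\Gamma_{1,k}\cdots\Gamma_{r,k}]$. By~\eqref{eq:hs}, $\mathbb E\|V_k^\dagger V_k-I\|\leq rl/\sqrt h\leq r2^{-n/4}$. Hence $\sum_{n/2\leq k<n}\osc(V_k^\dagger V_k)$ has mean at most $nr2^{-n/4}$.

Finally we pass from $V$ to $U$. Factoring out the same isometry,
\begin{align}
\|U-V\|^2\leq\sum_i\|\Theta_i-\Gamma_i\|_2^2=2^n\big\|I-(\Gamma^\dagger\Gamma)^{1/2}\big\|_2^2\leq2^n\|I-\Gamma^\dagger\Gamma\|_2^2\,,
\end{align}
so that $\mathbb E\|U-V\|\leq r2^{-n/2}$ by~\eqref{eq:hs}. If $\|V\|\leq2$ and $\|U-V\|\leq1$, then $\|U^\dagger U-V^\dagger V\|\leq5\|U-V\|$. As $\E$ does not increase the norm, replacing $V$ by $U$ then changes the sum in~\eqref{eq:corr} by at most $10n\|U-V\|$.

For large enough $c$, the probability~\eqref{eq:fail} is less than $1/4$. Two applications of Markov's inequality, each at level $1/8$, show that with probability greater than $1/2$ the sum in~\eqref{eq:corr} is at most
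\begin{align}
\frac8{\sqrt{65}}+\frac1n+8nr2^{-n/4}+80nr2^{-n/2}\,,
\end{align}
which is less than $1$ for large enough $c$.
\end{proof}

We now combine the two lemmas, without reference to any particular input state.

\begin{definition}[Factorization]\label{def:fact}
A factorization from $A_0B_0$ to $A_1B_1$ is a finite family of operators $X_i:A_0\to A_1$ and $Y_i:B_0\to B_1$ with $\sum_iX_i^\dagger X_i\leq I$ and $\sum_iY_iY_i^\dagger\leq I$. It represents the contraction $K=\sum_iX_i\otimes Y_i$. For weights $w_i>0$ we put
\begin{align}
\alpha_w=\Big\|\sum_iw_iX_iX_i^\dagger\Big\|\,,\qquad\beta_w=\Big\|\sum_iw_i^{-1}Y_i^\dagger Y_i\Big\|\,,
\end{align}
and we write $\alpha,\beta$ if all weights are $1$.
\end{definition}

\begin{proposition}[Exact Implementation]\label{prop:core}
For every factorization there is a five-message protocol, made of local isometries, whose overall isometry $W$ satisfies
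\begin{align}\label{eq:block}
\bra{\Phi_n}^{TT'}\bra0\,W\,\ket{\Phi_n}^{TT'}=K\,,
\end{align}
where $\ket0$ is a product state of the work registers. Bob sends two qutrits, and Alice sends at most $\log\max\{1,\alpha,\beta\}+9.3$ qubits. She has produced $A_1$ before Bob acts on $B_0$. If the factorization has $r$ terms, one can take $n=O\big(\log r+\log\log(4|A_0A_1B_0B_1|)\big)$.
\end{proposition}

\begin{proof}
Let $d_0=\max\{1,\alpha,\beta\}\leq r$ and $|Q|=65d=\lceil65d_0\rceil\leq66d_0$. Enlarge Alice's output space to $\hat A_1=A_1\oplus A_0$ and Bob's input space to $\hat B_0=B_0\oplus B_1$. Add the two terms
\begin{align}
\Big(\big(I-\textstyle\sum_iX_i^\dagger X_i\big)^{1/2},\,0\Big)\qquad\text{and}\qquad\Big(0,\,\big(I-\textstyle\sum_iY_iY_i^\dagger\big)^{1/2}\Big)\,,
\end{align}
the first mapping into the new summand of $\hat A_1$ and the second defined on the new summand of $\hat B_0$. This does not change $K$. Both normalization conditions now hold with equality, and still $\alpha,\beta\leq d$.

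Apply Lemma~\ref{lem:code} to the family $(X_i)$, and also to $(Y_i^\dagger)$ with the roles of $T$ and $T'$ interchanged. Each event has probability greater than $1/2$, so one isometry $\Theta$ serves for both. Starting from $\ket{\Phi_n}$, Lemma~\ref{lem:exchange} then implements each of the isometries
\begin{align}
V_A=\sum_iX_i\otimes\Theta\ket i:A_0\to\hat A_1TQT'\,,\qquad V_B=\sum_iY_i^\dagger\otimes\Theta\ket i:B_1\to\hat B_0TQT'\,.
\end{align}
The exchange for $V_A$ is started by Alice and leaves $Q$ with her. The exchange for $V_B$ is started by Bob and leaves $Q$ with him. By adding local ancillas, we write the latter as a unitary circuit $W_B$ with $W_B\ket v\ket{\Phi_n}\ket0=V_B\ket v\otimes\ket0$.

\begin{framed}
\noindent\textbf{Protocol for the factorization $(X_i,Y_i)$ using ebits $\Phi_n^{TT'}$}
\begin{enumerate}
\item The parties run the exchange for $V_A$: Alice sends a qutrit and Bob returns a qutrit.
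\item Alice embeds $\hat A_1$ into $A_1$ and a work register, such that $\ket v\mapsto\ket v\ket0$ for $\ket v\in A_1$. She sends $Q$.
\item Bob embeds $B_0$ into $\hat B_0$. The parties append ancillas $\ket0$ and run the circuit $W_B$ backwards: Bob sends a qutrit and Alice returns a qutrit.
\end{enumerate}
\end{framed}

Since $\bra{\Phi_n}\bra0W_B^\dagger\ket0=V_B^\dagger$, the left side of~\eqref{eq:block} is
\begin{align}
V_B^\dagger V_A=\sum_{i,j}\bra j\Theta^\dagger\Theta\ket i\,X_i\otimes Y_j=K\,.
\end{align}
Alice sends $\log(9|Q|)\leq\log d_0+\log594$ qubits, and $\log594<9.3$.
\end{proof}


\section{Achievability Bounds}\label{sec:ach}

From now on $\rho^{ABCR}$ is a normalized pure state. We work in the feedback model of~\cite[Definition 2]{BCT16}.

\begin{definition}[Quantum State Redistribution with Feedback]\label{def:qsr}
A protocol $\Pi$ starts with $AC$ at Alice, $B$ at Bob, and a shared entangled state. It consists of local operations and finitely many quantum messages of fixed dimensions, and it ends with $A$ at Alice and $BC$ at Bob. It has error $\epsilon$ if the final state of $ABCR$ is within purified distance $\epsilon$ of $\rho$. The cost $q(\Pi)$ and the feedback $f(\Pi)$ are the total numbers of qubits sent by Alice and by Bob. The protocol is
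\begin{itemize}
\item \emph{ebit-based}, with net consumption $e(\Pi)=e_{in}-e_{out}$, if it starts with $\Phi_{e_{in}}$ and meets the error criterion for the target $\rho\otimes\Phi_{e_{out}}$;
\item \emph{clean} if it is ebit-based, its local operations are isometries, and it still meets the criterion when all other registers are included with target $\ket0$;
\item \emph{sequential} if there is a moment before which Bob does not act on $B$, and from which on Alice holds her output $A$ and no longer acts on it.
\end{itemize}
\end{definition}

One-way protocols are sequential. If $A$ or $B$ is trivial, then every protocol is sequential: take the first or the last moment, respectively. Our main result is the following.

\begin{theorem}[Achievability without Error Overhead]\label{th:main}
Let $\epsilon_1,\epsilon_2\geq0$ with $\epsilon_1+\epsilon_2<1$, and let $e$ be an integer. There is a clean sequential protocol $\Pi$ for $\rho$ with two qutrits of feedback, error $\epsilon_1+\epsilon_2$, net consumption $e(\Pi)=e$, and
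\begin{align}\label{eq:main}
q(\Pi)\leq\max\Big\{0,\ \dot H_{\max}^{\epsilon_1}(C|B)_\rho-e,\ e-\dot H_{\min}^{\epsilon_2}(C|BR)_\rho\Big\}+9.3\,.
\end{align}
It starts with $O\big(|e|+\log|C|+\log\log(4|AB|)\big)$ ebits. In particular, the integer $e$ nearest to $\frac12\big[\dot H_{\max}^{\epsilon_1}(C|B)_\rho+\dot H_{\min}^{\epsilon_2}(C|BR)_\rho\big]$ gives~\eqref{eq:intro} and, at zero error, \eqref{eq:zero}.
\end{theorem}

We derive it from a more general statement. An \emph{$\epsilon$-factorization of $\rho$} is a factorization with $X_i:AC\to A$, $Y_i:B\to BC$ and $|\Tr K\rho^{ABC}|\geq\sqrt{1-\epsilon^2}$. Taking the infimum over all $\epsilon$-factorizations and all weights, we define
\begin{align}\label{eq:J}
J^\epsilon(C;R|B)_\rho:=\inf\log(\alpha_w\beta_w)\,.
\end{align}
The substitution $(X_i,Y_i,w_i)\to(Y_i^\dagger,X_i^\dagger,w_i^{-1})$ shows that $J^\epsilon(C;R|B)=J^\epsilon(C;R|A)$.

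\begin{proposition}[Achievability from Factorizations]\label{prop:ach}
There are sequential protocols for $\rho$ with two qutrits of feedback and error $\epsilon$, as follows.
\begin{enumerate}
\item[(i)] For $\epsilon\in[0,1)$, every $\epsilon$-factorization and every integer $e$: a clean protocol with $e(\Pi)=e$ and $q(\Pi)\leq\max\{0,\log\alpha+e,\log\beta-e\}+9.3$.
\item[(ii)] For $\epsilon\in(0,1)$: a protocol with $q(\Pi)\leq\frac12[J^\epsilon(C;R|B)_\rho]_++10$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first turn weights of the form $w_i=2^{e_i}$, $e_i\in\mathbb Z$, into entanglement. Let $\mathcal I$ and $\mathcal O$ be finite sets of nonnegative integers. Give each party an additional input register $\bigoplus_{l\in\mathcal I}\mathbb C^{2^l}$ and an additional output register $\bigoplus_{l\in\mathcal O}\mathbb C^{2^l}$. For every $i$, every $l\in\mathcal I$ with $l'=l-e_i\in\mathcal O$, and all basis vectors $v$ of $\mathbb C^{2^l}$ and $u$ of $\mathbb C^{2^{l'}}$, take the term
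\begin{align}
\tilde X=2^{-l'/2}X_i\otimes\kb uv\,,\qquad\tilde Y=2^{-l/2}Y_i\otimes\kb uv\,.
\end{align}
With $I_l$ the projector onto the summand $l$, summation over $u$ and $v$ gives
\begin{align*}
\sum\tilde X^\dagger\tilde X&=X_i^\dagger X_i\otimes I_l\,,&\sum\tilde X\tilde X^\dagger&=w_iX_iX_i^\dagger\otimes I_{l'}\,,\\
\sum\tilde Y\tilde Y^\dagger&=Y_iY_i^\dagger\otimes I_{l'}\,,&\sum\tilde Y^\dagger\tilde Y&=w_i^{-1}Y_i^\dagger Y_i\otimes I_l\,.
\end{align*}
The new family is therefore a factorization with $\tilde\alpha\leq\alpha_w$ and $\tilde\beta\leq\beta_w$. It represents
\begin{align}
\tilde K=\sum_{i,l}X_i\otimes Y_i\otimes\kb{\Phi_{l-e_i}}{\Phi_l}\,,
\end{align}
and we implement it by Proposition~\ref{prop:core}.

For (i), take $e_i=e$, $\mathcal I=\{[e]_+\}$ and $\mathcal O=\{[-e]_+\}$. Then $\alpha_w=2^e\alpha$ and $\beta_w=2^{-e}\beta$. By~\eqref{eq:block}, the protocol takes $\ket\rho\ket{\Phi_{n+[e]_+}}$ to a unit vector whose overlap with $\ket\rho\ket{\Phi_{n+[-e]_+}}\ket0$ is exactly $\Tr K\rho$.

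For (ii), choose an $\epsilon$-factorization and weights with $\log(\alpha_w\beta_w)<[J^\epsilon]_++0.2$, and adjust a phase so that $\Tr K\rho>0$. Multiply all $X_i$ and $Y_i$ by $\sqrt{1-\lambda}$. For an orthonormal basis $\{\ket c\}$ of $C$, add the terms $(\sqrt\lambda\,I^A\otimes\bra c,\sqrt\lambda\,I^B\otimes\ket c)$ with weight $1$. This replaces $K$ by $(1-\lambda)K+\lambda I$. For small $\lambda>0$ the bound on $\alpha_w\beta_w$ persists, and since $\epsilon>0$ we now have the strict inequality $\Tr K\rho>\sqrt{1-\epsilon^2}$. Rescale the weights so that $\alpha_w=\beta_w$, and round each $\log w_i$ to the nearest integer $e_i$. Then $\log\alpha_w$ and $\log\beta_w$ are at most $\frac12[J^\epsilon]_++0.6$, which gives the stated cost. Let $\mathcal I=\mathcal O=\{1,\dots,N\}$ with $N>\max_i|e_i|$, and let the parties share $\ket\Xi=N^{-1/2}\sum_{l=1}^N\ket{\Phi_l}$. Then
\begin{align}
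\bra\Xi\tilde K\ket\Xi=\sum_i\big(1-|e_i|/N\big)X_i\otimes Y_i\,,
\end{align}
which tends to $K$. For large $N$, the overlap of the output with $\ket\rho\ket\Xi\ket{\Phi_n}\ket0$ thus has modulus at least $\sqrt{1-\epsilon^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For later use we allow any positive definite $\sigma^C=\sum_c\sigma_c\kb cc$. Lemma~\ref{lem:contr} provides contractions $Z_1$ on $BC$ and $Z_2$ on $AC$ with $\bra\rho Z_j\ket\rho=\cos\theta_j$, where $0\leq\theta_j\leq\arcsin\epsilon_j$, and
\begin{align}
\log\big\|\Tr_C[\sigma Z_1Z_1^\dagger]\big\|=\dot D^{\epsilon_1}_{\sigma^{-1}}(C|AR)_\rho\,,\qquad\log\big\|\Tr_C[\sigma^{-1}Z_2Z_2^\dagger]\big\|=\dot D^{\epsilon_2}_\sigma(C|BR)_\rho\,.
\end{align}
Put $X_c=\bra cZ_2$, $Y_c=Z_1^\dagger\ket c$ and $w_c=1/\sigma_c$. This is a factorization with $K=Z_1^\dagger Z_2$, and the two displayed quantities are $\log\beta_w$ and $\log\alpha_w$. The component of $Z_j\ket\rho$ orthogonal to $\ket\rho$ has norm at most $\sin\theta_j$. Therefore
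\begin{align}
|\Tr K\rho|\geq\cos\theta_1\cos\theta_2-\sin\theta_1\sin\theta_2=\cos(\theta_1+\theta_2)\geq\sqrt{1-(\epsilon_1+\epsilon_2)^2}\,.
\end{align}
The last step uses $\sin(\theta_1+\theta_2)\leq\epsilon_1+\epsilon_2$, and $\theta_1+\theta_2<\pi/2$, which follows from $\epsilon_1+\epsilon_2<1$. Now take $\sigma=I$ and apply Proposition~\ref{prop:ach}(i). The factorization passed to Proposition~\ref{prop:core} has $|C|2^{|e|}$ terms, which bounds the number of ebits.
\end{proof}

For general $\sigma$, the same construction shows that
\begin{align}\label{eq:Jbound}
J^{\epsilon_1+\epsilon_2}(C;R|B)_\rho\leq\inf_{\sigma>0}\Big[\dot D^{\epsilon_2}_\sigma(C|BR)_\rho+\dot D^{\epsilon_1}_{\sigma^{-1}}(C|AR)_\rho\Big]\,.
\end{align}
With Proposition~\ref{prop:ach}(ii), this is an overhead-free counterpart of the bound in~\cite{AJW18}.

To compare Theorem~\ref{th:main} with~\eqref{eq:bct}, apply it with the smoothing parameters $\sqrt2(\epsilon_1+\epsilon_4)$ and $\sqrt2(\epsilon_2+\epsilon_3)$, assuming that their sum is less than $1$. Bound both entropies by~\eqref{eq:smooth}, and let $e$ be the integer nearest to
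\begin{align}
\tfrac12H_{\max}^{\epsilon_1}(C|B)_\rho+\tfrac12H_{\min}^{\epsilon_2}(C|BR)_\rho-\log\frac1{\epsilon_3}+\log\frac1{\epsilon_4}\,.
\end{align}
This meets the entanglement bound of~\cite[Theorem 3]{BCT16}. The error is $\sqrt2(\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4)$, and
\begin{align}
q(\Pi)\leq\Big[\tfrac12H_{\max}^{\epsilon_1}(C|B)_\rho-\tfrac12H_{\min}^{\epsilon_2}(C|BR)_\rho+\log\frac1{\epsilon_3}+\log\frac1{\epsilon_4}\Big]_++10\,.
\end{align}
Here the logarithmic terms come only from the change of entropy measure. With R\'enyi entropies of high order, their coefficient can be made arbitrarily small.

\begin{corollary}[R\'enyi Bounds of All Orders]\label{cor:renyi}
Let $s,t>0$, $q\geq10$ and $e\in\mathbb Z$, and suppose that
\begin{align}
\epsilon:=\sqrt2\cdot2^{-\frac s2\left(q-10+e+H_{1+s}(C|AR)_\rho\right)}+\sqrt2\cdot2^{-\frac t2\left(q-10-e+H_{1+t}(C|BR)_\rho\right)}<1\,.
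\end{align}
Then there is a clean protocol with two qutrits of feedback, cost at most $q$, net consumption $e$ and error $\epsilon$.
\end{corollary}

\begin{proof}
Let $\epsilon_1$ and $\epsilon_2$ be the two summands. By~\eqref{eq:renyi}, the maximum in~\eqref{eq:main} is at most $q-10$.
\end{proof}

These entropies are additive, so the corollary gives single-letter error exponents for every iid source. Unlike in the one-way bound for merging in~\cite[Theorem 7]{LY24}, the parameters are not confined to $(0,1]$.


\section{Converse Bounds}\label{sec:conv}

\subsection{Sequential Protocols}

Every sequential protocol gives rise to a factorization with the same error.

\begin{proposition}[Converse for Sequential Protocols]\label{prop:conv}
Let $\Pi$ be a sequential protocol for $\rho$ with error $\epsilon\in[0,1)$, cost $q$ and feedback $f$.
\begin{enumerate}
\item[(i)] Whatever entanglement and feedback it uses, $q\geq\frac12J^\epsilon(C;R|B)_\rho$.
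\item[(ii)] If $\Pi$ is ebit-based with net consumption $e$, then $\rho$ has an $\epsilon$-factorization with $\log\beta\leq q+f+e$. If $\Pi$ is clean, this factorization can be chosen to satisfy $\log\alpha\leq q+f-e$ as well.
\end{enumerate}
\end{proposition}

\begin{proof}
Purify the initial entanglement and dilate all local operations to unitaries, with the ancillas present from the start. At the distinguished moment, Alice holds $A$ and some register $L$, and Bob holds $B$ and some register $L'$. Write $q=q_1+q_2$ and $f=f_1+f_2$ for the communication before and after that moment. The first phase, together with the initial entanglement, is an isometry $\bX:AC\to ALL'$. The second phase is a unitary $W$ from $BLL'$ to $BC$ and further registers of both parties. By Uhlmann's theorem there is a unit vector $\ket\gamma$ on these further registers such that $\bY=\bra\gamma W$ satisfies $|\Tr\bY\bX\rho|\geq\sqrt{1-\epsilon^2}$. For any orthonormal bases $\{\ket u\}$ of $L$ and $\{\ket v\}$ of $L'$, the operators
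\begin{align}
X_{uv}=\bra{u,v}\bX\,,\qquad Y_{uv}=\bY\ket{u,v}
\end{align}
therefore form an $\epsilon$-factorization.

The isometry $\bY^\dagger:BC\to BLL'$ is implemented by running the second phase backwards from the entangled state $\gamma$. In this reversed protocol Bob holds the whole input, sends $q_2$ qubits and receives $f_2$. We apply Lemma~\ref{lem:comm} to $\bX$ and to $\bY^\dagger$, each acting on half of a maximally entangled state, and rewrite the resulting operator inequalities by Lemma~\ref{lem:mirror}.

(i) By Lemma~\ref{lem:comm}(a) there are $\sigma^{L'}>0$ and $\tau^L>0$, of trace arbitrarily close to $1$, with
\begin{align}
\Tr_{L'}\big[\sigma^{-1}\bX\bX^\dagger\big]\leq4^{q_1}I^{AL}\,,\qquad\Tr_L\big[\tau^{-1}\bY^\dagger\bY\big]\leq4^{q_2}I^{BL'}\,.
\end{align}
Use their eigenbases and the weights $w_{uv}=\tau_u/\sigma_v$. Then $\alpha_w\leq4^{q_1}\Tr\tau$ and $\beta_w\leq4^{q_2}\Tr\sigma$, so that $J^\epsilon\leq2q$.

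(ii) Now $\gamma$ has $\Phi_{e_{out}}$ as a tensor factor, so Lemma~\ref{lem:comm}(b) gives $\Tr_L[\bY^\dagger\bY]\leq2^{q_2+f_2-e_{out}}I$. By Lemma~\ref{lem:comm}(c), we can choose the basis of $L'$ so that $X_{uv}=0$ for all but $2^{q_1+f_1+e_{in}}$ values of $v$. Deleting the terms with the other values of $v$ leaves $K$ unchanged and yields $\beta\leq2^{q+f+e}$. If $\Pi$ is clean, then $\ket\gamma=\ket{\Phi_{e_{out}}}\ket0$, and the same argument applies with the two phases interchanged. We then have $\Tr_{L'}[\bX\bX^\dagger]\leq2^{q_1+f_1-e_{in}}I$, and at most $2^{q_2+f_2+e_{out}}$ values of $u$ need to be kept. Hence $\alpha\leq2^{q+f-e}$.
\end{proof}

Propositions~\ref{prop:ach} and~\ref{prop:conv}, together with $9.3+\log9<13$, give the following.

\begin{theorem}[One-Shot Cost up to a Constant]\label{th:tight}
For every $\rho$ and $\epsilon\in(0,1)$, the least cost $q^\epsilon(\rho)$ of a sequential protocol with error $\epsilon$, arbitrary entanglement and arbitrary feedback satisfies
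\begin{align}
\tfrac12\big[J^\epsilon(C;R|B)_\rho\big]_+\leq q^\epsilon(\rho)\leq\tfrac12\big[J^\epsilon(C;R|B)_\rho\big]_++10\,.
\end{align}
For every $\epsilon\in[0,1)$ and $e\in\mathbb Z$, the least total communication $q+f$ of a clean sequential protocol with error $\epsilon$ and net consumption $e$ lies between $q_0$ and $q_0+13$, where
\begin{align}
q_0=\inf\max\{0,\ \log\alpha+e,\ \log\beta-e\}
\end{align}
and the infimum is over the $\epsilon$-factorizations of $\rho$. Both upper bounds are met with two qutrits of feedback.
\end{theorem}

\subsection{State Merging and State Splitting}

\begin{corollary}\label{cor:merge}
Let $A$ or $B$ be trivial and $\epsilon\in(0,1)$. Then $J^\epsilon(C;R|B)_\rho=\dot I^\epsilon_{\max}(R;C)_\rho$. Consequently, the least cost among all entanglement-assisted protocols with feedback and error $\epsilon$ lies between $\frac12[\dot I^\epsilon_{\max}(R;C)_\rho]_+$ and this value plus $10$.
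\end{corollary}

\begin{proof}
By the symmetry of $J^\epsilon$ we may assume that $B$ is trivial. For a state $\sigma>0$, Lemma~\ref{lem:contr} with $Z=I$ gives $\dot D^0_{\sigma^{-1}}(C|AR)\leq0$. Hence $J^\epsilon\leq\dot I_{\max}^\epsilon$ by~\eqref{eq:Jbound}.

Conversely, take an $\epsilon$-factorization with weights. The $Y_i$ are now vectors in $C$. Let $\bX=\sum_iX_i\otimes\ket i^L$. By Lemma~\ref{lem:mirror}, $\Tr_A[\bX\rho\bX^\dagger]\leq\alpha_w\sum_iw_i^{-1}\kb ii\otimes\rho^R$. Conjugating with $\sum_iY_i\bra i$, we get
\begin{align}
\tilde\rho^{CR}:=\Tr_A[K\rho K^\dagger]\leq\alpha_w\Big(\sum_iw_i^{-1}Y_iY_i^\dagger\Big)\otimes\rho^R\,,
\end{align}
and the operator in parentheses has trace $\beta_w$. Moreover $\tilde\rho\in\mathcal B^\epsilon(\rho^{CR})$, and $\tilde\rho^R\leq\rho^R$ because $K$ is a contraction. So $\dot I^\epsilon_{\max}\leq\log(\alpha_w\beta_w)$.
\end{proof}

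\begin{theorem}[Reliability Function with Feedback]\label{th:rel}
Let $A$ or $B$ be trivial, and let $\nu>0$ with $\nu\neq\frac12I_{\max}(R;C)_\rho$. Let $\epsilon_m$ be the infimum of the errors of entanglement-assisted protocols for $\rho^{\otimes m}$ with cost at most $m\nu$. Whether the feedback is unlimited or restricted to two qutrits in total,
\begin{align}\label{eq:rel}
\lim_{m\to\infty}-\frac1m\log\epsilon_m=\sup_{s>0}\ s\Big(\nu-\frac12I_{1+s}(R;C)_\rho\Big)\,.
\end{align}
\end{theorem}

\begin{proof}
Fix $s>0$ and a state $\sigma^C>0$. For $m\nu\geq10$, Proposition~\ref{prop:ach}(ii), Corollary~\ref{cor:merge} and~\eqref{eq:renyi} give
\begin{align}
\epsilon_m\leq\sqrt2\cdot2^{-s\left(m\nu-10-\frac m2D_{1+s}(\rho^{CR}\|\sigma^C\otimes\rho^R)\right)}
\end{align}
with two qutrits of feedback. So the limit inferior is at least the right side of~\eqref{eq:rel}. This settles the case $2\nu>I_{\max}$, in which the right side is infinite.

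Now let $2\nu<I_{\max}$. Let $\delta_m$ be the least purified distance from $(\rho^{CR})^{\otimes m}$ of a sub-normalized state that is dominated by $2^{2m\nu}\sigma^{C^m}\otimes(\rho^R)^{\otimes m}$ for some state $\sigma^{C^m}$. By Corollary~\ref{cor:merge}, $\epsilon_m\geq\delta_m$ for any amount of feedback. Li and Yao~\cite[Section IV.B of the arXiv version]{LY24} proved that $-\frac1m\log\delta_m$ converges to the right side of~\eqref{eq:rel}.
\end{proof}

For one-way merging, \eqref{eq:rel} is shown in~\cite{LY24} up to the critical rate, at which the optimal $s$ reaches $1$.

\subsection{Necessity of Feedback}

We use a coherent version of Orlitsky's league problem~\cite{Orl90}, in which Bob knows which two teams played and Alice knows the winner. For $N\geq2$, and with $y$ ranging over the two-element subsets of $\{1,\dots,N\}$, let
\begin{align}
\ket{\rho_N}=\frac1{\sqrt{N(N-1)}}\sum_y\sum_{x\in y}\ket x^A\ket y^B\ket x^C\ket{x,y}^R\,.
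\end{align}

\begin{proposition}[One-Way Protocols Need the Overhead]\label{prop:oneway}
With two qutrits of feedback, $\rho_N^{\otimes m}$ can be redistributed exactly at cost at most $m/2+10$. Every one-way protocol for $\rho_N^{\otimes m}$ with error $\epsilon$ and arbitrary entanglement has cost
\begin{align}
q\geq\frac12\log\frac1{2\epsilon+N^{-m}}\,.
\end{align}
\end{proposition}

\begin{proof}
We have $H_0(C|A)=0$ and $H_0(C|B)=1$, so the first claim is~\eqref{eq:zero}.

For the second, measure $R$, so that the inputs become classical strings $x$ and $y$. Let $p(x,y)$ be the probability that measuring Bob's output $C$ does not give $x$. This event has probability zero in the target state, so $\mathbb E\,p(x,y)\leq\epsilon^2$. Let $\sigma_x$ be the joint state of the message $Q$ and of Bob's share of the entanglement. Its marginal $\tau$ on that share does not depend on $x$. Thus $\sigma_x\leq4^q\omega$ for the state $\omega=I^Q/|Q|\otimes\tau$. Operator monotonicity of the square root gives $\Tr\sqrt{\sigma_x}\sqrt\omega\geq2^{-q}$. For independent uniform $x,x'$, the Cauchy--Schwarz inequality now yields
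\begin{align}\label{eq:overlap}
\mathbb E\,F(\sigma_x,\sigma_{x'})\geq\mathbb E\Tr\sqrt{\sigma_x}\sqrt{\sigma_{x'}}=\big\|\mathbb E\sqrt{\sigma_x}\big\|_2^2\geq4^{-q}\,.
\end{align}
Put $y_j=\{x_j,x_j'\}$ if $x_j\neq x_j'$, and otherwise let $y_j$ be a uniformly random pair containing $x_j$. Both $(x,y)$ and $(x',y)$ are distributed as the source. If $x\neq x'$, applying Bob's decoder for $y$ and testing whether the outcome is $x$ shows that $F(\sigma_x,\sigma_{x'})\leq\sqrt{p(x,y)}+\sqrt{p(x',y)}$. The left side of~\eqref{eq:overlap} is therefore at most $2\epsilon+N^{-m}$.
\end{proof}

For $m=1$ and $N\geq1/\epsilon$, one-way protocols thus need $\frac12\log\frac1{3\epsilon}$ qubits, while the right side of~\eqref{eq:intro} is at most $10.5$. At zero error they need rate $\frac12\log N$, while two qutrits of feedback for the entire block bring the rate down to $\frac12$.


\section{Conclusion}\label{sec:concl}

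With two qutrits of feedback, a random code for state redistribution can be run without any coding error, at the price of a constant number of qubits. This removes the logarithmic overhead of~\cite{BCT16} once the entropies are partially smoothed, and extends the bound to zero error. Among sequential protocols it determines the one-shot cost up to a constant, with no shift in the error. For merging and splitting it gives the reliability function with feedback beyond the critical rate.

Three questions remain open here. The first is how much non-sequential protocols can save when $A$ and $B$ are both nontrivial. The second is whether the error exponent that Theorem~\ref{th:tight} assigns to a general iid source has a single-letter form; Corollary~\ref{cor:renyi} only bounds it from below. The third concerns efficiency. The party who answers in a qutrit exchange only performs a controlled cyclic shift, but we have no efficient circuits for the other local operations.


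\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:mirror}
Let $\psi^{HE}$ be pure, let $X:H\to FL$ be linear, and let $\sigma^L>0$. Then
\begin{align}
D_{\max}\big(\Tr_F[X\psi X^\dagger]\,\big\|\,\sigma^L\otimes\psi^E\big)=\log\big\|\Tr_L[\sigma^{-1}X(\psi^H)^0X^\dagger]\big\|\,.
\end{align}
\end{lemma}

\begin{proof}
The two sides are the logarithms of the norms of the marginals on $LE$ and on $F$ of the vector $(\sigma^L\otimes\psi^E)^{-1/2}X\ket\psi$. These marginals have the same nonzero eigenvalues.
\end{proof}

\begin{lemma}\label{lem:contr}
For pure $\rho^{CEF}$, $\sigma^C>0$ and $\epsilon\in[0,1)$,
\begin{align}
\dot D^\epsilon_\sigma(C|E)_\rho=\min_Z\log\big\|\Tr_C[\sigma^{-1}ZZ^\dagger]\big\|\,,
\end{align}
where $Z$ ranges over the contractions on $CF$ for which $\bra\rho Z\ket\rho$ is real and at least $\sqrt{1-\epsilon^2}$.
\end{lemma}

\begin{proof}
For such $Z$, the state $\Tr_F[Z\rho Z^\dagger]$ is admissible in the definition of $\dot D^\epsilon_\sigma$, and Lemma~\ref{lem:mirror} gives ``$\leq$''. Conversely, let $\tilde\rho^{CE}$ be optimal. By Uhlmann's theorem it has a purification on $CEF'$, for some $F'\supseteq F$, with $\langle\rho|\tilde\rho\rangle\geq\sqrt{1-\epsilon^2}$. Since $\tilde\rho^E\leq\rho^E$, we have $\ket{\tilde\rho}=Z'\ket\rho$ for a contraction $Z':CF\to CF'$ that vanishes on the kernel of $\rho^{CF}$. By Lemma~\ref{lem:mirror}, $\log\|\Tr_C[\sigma^{-1}Z'Z'^\dagger]\|=\dot D^\epsilon_\sigma(C|E)$. Projecting $F'$ onto $F$ preserves the overlap and does not increase this norm.
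\end{proof}

\begin{lemma}\label{lem:convert}
Let $\rho^{CEF}$ be pure. For $\sigma^C>0$, $s>0$ and $\epsilon\in(0,1)$,
\begin{align}\label{eq:renyi}
\dot D^\epsilon_\sigma(C|E)_\rho\leq D_{1+s}(\rho^{CE}\|\sigma^C\otimes\rho^E)+\frac1s\log\frac2{\epsilon^2}\,.
\end{align}
For $\epsilon\geq0$ and $\delta>0$ with $\sqrt2(\epsilon+\delta)<1$,
\begin{align}\label{eq:smooth}
\dot H_{\max}^{\sqrt2(\epsilon+\delta)}(C|F)_\rho\leq H_{\max}^\epsilon(C|F)_\rho+2\log\frac1\delta\,.
\end{align}
\end{lemma}

\begin{proof}
Let $p=1/(1+s)$. Audenaert {\it et al.}~\cite{Aud07} showed that for $\omega,\xi\geq0$ there is $0\leq\Lambda\leq I$ with $\Tr\omega(I-\Lambda)+\Tr\xi\Lambda\leq\Tr\omega^p\xi^{1-p}$. Apply this to a nonzero $\omega^{CF}$ and $\xi=\mu\,\sigma^{-1}\otimes\tau^F$, where $\mu>0$ and $\tau$ is a state. By the minimax theorem there is a single $\Lambda$ with
\begin{align}
\Tr\omega(I-\Lambda)+\mu\big\|\Tr_C[\sigma^{-1}\Lambda]\big\|\leq\mu^{1-p}z\,,\qquad z:=\max_\tau\Tr\omega^p(\sigma^{-1}\otimes\tau)^{1-p}\,.
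\end{align}
Choosing $\mu$ such that $\mu^{1-p}z=\delta^2$, we obtain
\begin{align}\label{eq:test}
\Tr\omega(I-\Lambda)\leq\delta^2\,,\qquad\big\|\Tr_C[\sigma^{-1}\Lambda]\big\|\leq z^{(1+s)/s}\delta^{-2/s}\,.
\end{align}
If $\Tr\rho(I-\Lambda)\leq\eta^2<1/2$, then $Z=\sqrt\Lambda$ has $\bra\rho Z\ket\rho\geq1-\eta^2\geq\sqrt{1-2\eta^2}$. It is then admissible in Lemma~\ref{lem:contr} for the smoothing parameter $\sqrt2\eta$.

For~\eqref{eq:renyi}, take $\omega=\rho^{CF}$ and $\eta=\delta=\epsilon/\sqrt2$. By H\"older's inequality, $z=\|\Tr_C[\sigma^{p-1}(\rho^{CF})^p]\|_{1+s}$. The operator inside the norm is the marginal on $F$ of the vector $(\sigma^C\otimes\rho^E)^{(p-1)/2}\ket\rho$. Passing to the marginal on $CE$, as in the duality relation of~\cite{TBH14}, gives $\frac{1+s}s\log z=D_{1+s}(\rho^{CE}\|\sigma^C\otimes\rho^E)$.

For~\eqref{eq:smooth}, take $s=1$, $\sigma=I$, and an $\omega\in\mathcal B^\epsilon(\rho^{CF})$ that attains $H^\epsilon_{\max}(C|F)_\rho$. Then $z^2\leq\max_\tau F(\omega,I\otimes\tau)^2=2^{H_{\max}(C|F)_\omega}$, where the equality is from~\cite{KRS09}. Choose purifications with $\langle\omega|\rho\rangle=F(\omega,\rho^{CF})$. Then $\big\|\ket\rho-\langle\omega|\rho\rangle\ket\omega\big\|\leq\epsilon$, and~\eqref{eq:test} gives $\|\sqrt{I-\Lambda}\ket\rho\|\leq\epsilon+\delta$. So we may take $\eta=\epsilon+\delta$.
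\end{proof}

Part (a) of the last lemma is the argument behind the feedback converse of~\cite{BCT16}.

\begin{lemma}\label{lem:comm}
Consider a protocol made of local isometries with pure initial entanglement. One party holds the whole input, purified by $E$, sends $q$ qubits and receives $f$ qubits. The other party starts only with its share $\zeta$ of the entanglement and ends with a register $L$. The final state $\theta$ satisfies
\begin{enumerate}
\item[(a)] $\theta^{LE}\leq4^q\,\sigma^L\otimes\theta^E$ for some state $\sigma$;
\item[(b)] $\theta^{LE}\leq2^{q+f}\|\zeta\|\,I^L\otimes\theta^E$;
\item[(c)] $\operatorname{rank}\theta^L\leq2^{q+f}\operatorname{rank}\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three statements hold at the start and are preserved by local isometries. If the second party receives a message $M$, then $\theta^{MLE}\leq|M|\,I^M\otimes\theta^{LE}$. This costs a factor $|M|^2$ in (a) and a factor $|M|$ in (b). If it sends $M$, we take the partial trace, which costs nothing in (a) and a factor $|M|$ in (b). In either case, the Schmidt rank of the global pure state between the second party and the rest grows by at most a factor $|M|$, which gives (c).
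\end{proof}


\end{document}
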